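\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\tr}{\mathrm{tr}}

\title{Smoothness thresholds for root-$N$ abundance estimation from
capture--recapture data with covariates missing between captures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual covariate that changes during a capture--recapture study is
missing whenever the individual is not caught. The usual remedy is to model
how the covariate evolves. We determine when the size $N$ of a closed
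population can be estimated with error of order $N^{1/2}$ without such a
model. Captures are assumed independent given the covariate path. The
chances of capture and of successful measurement are unknown functions of the
current $d$-dimensional covariate, bounded away from zero, so the data may be
missing not at random. In continuous-time experiments with bounded intensity,
we show that the root-$N$ rate is attainable uniformly over all covariate
processes and any given H\"older ball of these functions, for every exponent
$s>0$ and every $d$. No modulus of continuity weaker than all H\"older moduli
suffices. The rate survives an unknown constant amount of one-inflation,
provided that a fixed fraction of the population is unaffected. Discrete-time
experiments behave differently. With bounded marginal covariate densities and
any fixed number $K\ge2$ of occasions, the root-$N$ rate is attainable if and
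only if $s>d/4$. Continuous-time sampling therefore removes the curse of
dimensionality from the rate, and no fixed number of occasions does. The
continuous-time estimator is explicit but is not computationally efficient.
\end{abstract}

\section{Introduction}\label{s:intro}

A capture--recapture experiment estimates the size of a population from the
records of the individuals that were caught. Throughout, the population is
closed. Individuals differ in catchability, and if these differences are
unexplained, the abundance need not be identifiable \cite{link}. They are
therefore related to covariates, as in the Huggins--Alho model
\cite{huggins,alho}. A covariate of a marked individual can be missing for
two reasons: (1) the individual was caught but the measurement failed, or
(2) the covariate changes with time and the individual was not in hand.

There is a well developed literature on the first kind of missingness, for
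covariates that are constant in time and missing at random.
Lee et al.\ \cite{lee} used weighting and imputation.
Liu et al.\ \cite{liu21} maximized a full empirical likelihood, which needs
the completely observed covariates to be discrete.
Liu, Liu, Li and Zhang \cite{source} lifted this restriction and covered
continuous time and one-inflation, at the price of a parametric model for the
missingness. They ended by remarking that a nonparametric version of their
method might be exposed to the curse of dimensionality. Doubly robust
estimators under missingness at random have since been given by
Dulce Rubio et al.\ \cite{dulce}.

The second kind of missingness affects body mass, condition, location and
other covariates that do not stay fixed. Fat score, one of the covariates in
the 17-week bird study analysed in \cite{source}, is a natural candidate. When
such a covariate influences capture, it is missing not at random, since its
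value decides whether it is seen. For finitely many states,
Darroch \cite{darroch} estimated abundance from two samples by inverting the
matrix of recaptures, and Worthington et al.\ \cite{worthington} treated
several samples with a Markov chain for the state. For continuous covariates,
mostly in open populations, the standard approach integrates over a
parametric model of the covariate process \cite{bonner,langrock}. The
conditional method of Catchpole et al.\ \cite{catchpole} avoids that model,
but it concerns survival.

The problem is also related to self-censoring models for missing data
\cite{selfcens} and to functionals of ill-posed conditional moment equations.
For the latter, Bennett et al.\ \cite{bennett} obtained root-$n$ inference
without identifying the nuisance functions, under a source condition and
bounds on the complexity of the function classes. Here a source condition
would tie the capture probabilities to the serial dependence of the
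covariate, which we wish to leave unrestricted.

In this article, both kinds of missingness are allowed. The dynamics of the
covariate are arbitrary, and capture and measurement depend nonparametrically
on its current value. We ask when the abundance can still be estimated with
the parametric error $N^{1/2}$. This is the closing question of \cite{source},
posed for covariates that may change with time.

Our main result is that, in continuous time, the rate is free of the curse of
dimensionality. It is enough that the capture intensity be bounded, and that
the reciprocal of the intensity of measured captures lie in a known bounded
class whose metric entropy grows polynomially, with any exponent. This covers
every H\"older exponent $s>0$ in every dimension $d$. It may be surprising,
because even the mean of a response missing at random is not root-$n$
estimable when its two nuisance functions have smoothness below $d/4$
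\cite{robins}. Among classes defined by a modulus of continuity, we show that
the H\"older condition is also necessary. The rate continues to hold under
one-inflation of the type studied in \cite{godwin,source}, with no preliminary
test, as long as the fraction of unaffected individuals is bounded away from
zero.

One might expect the same result from a sufficiently large number $K$ of
discrete occasions. Our second result is that this is false. When the marginal
densities of the covariate are bounded, root-$N$ estimation is possible if and
only if $s>d/4$, and this threshold does not move with $K$. The value $d/4$ is
familiar from \cite{robins,hoif}. We know of no earlier result showing that it
persists for every $K$, or that it disappears in continuous time.

The article is arranged as follows. Section~\ref{s:main} describes the data
and models, constructs the estimators, and states the results.
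Section~\ref{s:con} discusses their limitations. All proofs are collected in
the supplementary information at the end.

\section{Nonparametric abundance estimation}\label{s:main}

\subsection{Model and data}\label{s:model}

The population consists of $N$ independent and identically distributed
individuals. Each has a covariate path $Z=\{Z(t)\}$ in $[0,1]^d$. Given the
whole path, captures occur in one of two ways.
\begin{description}
\item[Continuous time.] Here $t\in[0,1]$, the path is jointly measurable, and
the capture times form a Poisson process with bounded intensity
$\lambda\{Z(t)\}$. At each capture, independently, $Z(t)$ is measured with
probability $\pi\{Z(t)\}$. Time may be one of the coordinates of $Z(t)$.
\item[Discrete time.] Here $t\in\{1,\dots,K\}$ with $K\ge2$, and captures
occur independently with probabilities $p_t\{Z(t)\}$. At each capture,
independently, $Z(t)$ is measured with probability $\pi_t\{Z(t)\}$.
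\end{description}
The functions $\lambda,\pi,p_t,\pi_t$ and the law of $Z$ are all unknown. A
constant path with a log-linear $\lambda$, or a common logistic $p_t$, gives
the two capture models of \cite{source}. Our measurement model acts capture by
capture and may depend on the missing value. It does not contain the logistic
model of \cite{source}, which is specified through the total number of
captures.

The \emph{mark} of a measured capture is $Z(t)$ in continuous time and
$(t,Z(t))$ in discrete time. A capture at which some component was not
measured has the mark $*$, and all functions of marks are set to zero at $*$.
An individual's \emph{record} lists its capture times and its marks
$W_1,\dots,W_D$. Let $\alpha=P(D>0)$, and write $P_+$ and $\E_+$ for the law
of a record given $D>0$ and its expectation. We observe $n\sim\Bi(N,\alpha)$
nonempty records. They are taken in random order, so that given $n$ they are
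independent draws from $P_+$.

The central unknown is the weight function
\[
q(z)=\frac1{\lambda(z)\pi(z)}\quad\text{(continuous time)},\qquad
q(t,z)=\frac1{p_t(z)\pi_t(z)}\quad\text{(discrete time)},
\]
which is assumed bounded. For a class $\mathcal M$ of models, define the
minimax error
\[
\cR(N_0;\mathcal M)=\inf_{\widehat N}\ \sup_{N_0\le N\le 2N_0}\
\sup_{\mathcal M}\ \{\E(\widehat N-N)^2\}^{1/2}.
\]
We call the abundance \emph{root-$N$ estimable} over $\mathcal M$ if
$\cR(N_0;\mathcal M)=O(N_0^{1/2})$. A smaller order is impossible even in a
single known model with $0<\alpha<1$, where the Binomial count $n$ is
sufficient for $N$.

Smoothness is measured by the H\"older--Zygmund norm
\[
\|f\|_{(s)}=\|f\|_\infty+\sup_{z,h}|h|^{-s}
\bigl|\Delta_h^{\lfloor s\rfloor+1}f(z)\bigr|,
\]
where $\Delta_h$ is the difference operator. It is equivalent to the usual
H\"older norm when $s$ is not an integer.

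\subsection{Identifiability}

For a record and bounded functions $f_1,\dots,f_j$ of marks, let
\[
V_j(f_1,\dots,f_j)=\sum f_1(W_{l_1})\cdots f_j(W_{l_j}),
\]
where the sum is over ordered $j$-tuples of distinct captures. We write
$V_j(f)$ when all the arguments equal $f$. These statistics vanish on the
empty record, so $\E_+V_j=\E V_j/\alpha$.

In continuous time, the marks given $Z$ form a Poisson process. The formula
for its factorial moments \cite[Chapter~4]{last} gives
\begin{equation}\label{eq:moment}
\E\{V_j(f_1,\dots,f_j)\mid Z\}=\prod_{l=1}^j\mu(f_l),\qquad
\mu(f)=\int_0^1\frac{f\{Z(t)\}}{q\{Z(t)\}}\,dt .
\end{equation}
Since $\mu(q)=1$ on every path,
\begin{equation}\label{eq:idc}
\E_+V_2(f,q)=\E_+V_1(f),\qquad \E_+V_1(q)=1/\alpha .
\end{equation}
In discrete time, conditional independence gives in the same way
\begin{equation}\label{eq:idd}
\E_+V_2(f,q)=(K-1)\E_+V_1(f),\qquad \E_+V_1(q)=K/\alpha .
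\end{equation}

\begin{theorem}\label{thm:id}
In either type of experiment, two models with bounded weight functions and the
same $P_+$ have the same $\alpha$.
\end{theorem}

The proof is the usual duality argument for functionals of unidentified
functions (see \cite{bennett}), and \eqref{eq:idd} is a continuous version of
Darroch's equations. The function $q$ itself need not be identifiable. For
instance, if $Z(1),\dots,Z(K)$ are independent, the data cannot separate $p_t$
from the density of $Z(t)$. The difficulty is to obtain a rate that holds
uniformly, including near such models.

\subsection{Estimating the weight function in continuous time}\label{s:step1}

Let $\cQ$ be a known class of measurable functions that satisfies the
following condition for some $B\ge1$ and $\nu>0$.
\begin{description}
\item[Condition E.] Every $f\in\cQ$ has $\|f\|_\infty\le B$. For each
$\epsilon\in(0,1]$, the class is covered by at most $\exp(B\epsilon^{-\nu})$
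supremum-norm balls of radius $\epsilon$ centred in $\cQ$.
\end{description}
Any set that is bounded in $\|\cdot\|_{(s)}$, for any $s>0$, satisfies
Condition~E for some $B$ and $\nu$ \cite[Theorem~2.7.1]{vdvw}. We do not
impose the usual empirical process restriction $\nu<2$. Let $\cC(\cQ,B)$ be
the class of continuous-time models with $\lambda\le B$ and $q\in\cQ$. It
places no condition on the law of $Z$.

Let $k$ be the smallest even integer with $k\ge2+\nu/2$, and define
\[
u_f=\mu(f)-1,\qquad \ell(f)=\E(u_f^k).
\]
The first step looks for a function with $\ell(f)$ of order $n^{-1/2}$. Such a
function need not be close to $q$. Two candidates $f$ and $g$ are compared
through the statistic
\begin{equation}\label{eq:S}
S(f,g)=V_k(f+g,f-g,\dots,f-g)-2V_{k-1}(f-g).
\end{equation}
It has two useful properties:
\begin{equation}\label{eq:Sprop}
\begin{split}
\E\{S(f,g)\mid Z\}&=(u_f+u_g)(u_f-u_g)^{k-1},\\
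|S(f,g)|&\le 4BD^k\|f-g\|_\infty^{k-1}\qquad(f,g\in\cQ).
\end{split}
\end{equation}
Moreover, there is a constant $\kappa=\kappa(k)\ge1$ such that
\begin{equation}\label{eq:poly}
(x+y)(x-y)^{k-1}\ge x^k/2-\kappa y^k\qquad(x,y\in\mathbb R).
\end{equation}
Indeed, by homogeneity it suffices to consider the unit circle. There the
inequality holds near $y=0$ for every $\kappa\ge0$, and elsewhere for large
$\kappa$.

Thus $S$ compares $\ell(f)$ with $\ell(g)$ only up to constant factors, but its
noise is of order $\|f-g\|_\infty^{k-1}$. The unbiased estimate of
$\ell(f)-\ell(g)$ has noise of order $\|f-g\|_\infty$. The higher power is what
overcomes the entropy of $\cQ$.

Given a finite set $\cF\subset\cQ$ and a batch of records, let $\bar S$ be the
batch average of $S$. The \emph{winner} of $\cF$ is the minimizer over
$f\in\cF$ of $\max_{g\in\cF}\bar S(f,g)$, with ties broken by a fixed rule. For
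$n\ge4$, we hold a knock-out tournament.
\begin{enumerate}
\item Put $L=\lfloor\log_2n\rfloor-1$. Set aside disjoint batches of sizes
$n_j=\lfloor 2^{-j-2}n\rfloor$ for $j=0,\dots,L-1$. At least half of the
records remain unused.
\item Put $\rho=1/(16\kappa)$ and $\epsilon_j=2B\rho^j$. For $j=0,\dots,L$,
take an $\epsilon_j$-net $\cQ_j\subset\cQ$ with
$\log|\cQ_j|\le B\rho^{-j\nu}$, where $\cQ_0$ is a single point. Give each
element of $\cQ_{j+1}$ a parent in $\cQ_j$ within distance $\epsilon_j$. Delete
the nodes of levels $j<L$ that have no descendant in $\cQ_L$.
\item Each leaf holds itself. For $j=L-1,\dots,0$, each node of level $j$
holds the winner, on batch $j$, among the functions held by its children. Let
$\widehat q$ be the function held by the root.
\end{enumerate}
The min--max rule is borrowed from test-based estimation \cite{baraud}.
Combining candidates along a tree of nets is a form of chaining used in
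sequential prediction \cite{cesa}. The new ingredient is the comparison
\eqref{eq:S}.

\subsection{Two-step abundance estimation in continuous time}\label{s:step2}

For the second step, define
\[
T(f)=\sum_{j=1}^k(-1)^{j+1}\binom kjV_j(f),\qquad\text{so that}\qquad
\E\{T(f)\mid Z\}=1-u_f^k .
\]
Let $\widehat N$ be $n$ times the average of $T(\widehat q)$ over the unused
records. If $n<4$, put $\widehat N=n$.

\begin{theorem}\label{thm:cont}
Suppose that $\cQ$ satisfies Condition~E.
(a) There is a constant $C$, depending only on $B$ and $\nu$, such that
\[
\E(\widehat N-N)^2\le CN
\]
for every $N\ge1$ and every model in $\cC(\cQ,B)$.
(b) In every continuous-time model of Section~\ref{s:model}, whether or not
$q\in\cQ$, we have $\E\widehat N\le N$.
\end{theorem}

By (a), the set $\{N:(\widehat N-N)^2\le CN/a\}$ is a conservative confidence
interval of level $1-a$ at every population size. By (b), a wrong choice of
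$\cQ$ can only bias the estimator downwards, in the spirit of Chao's lower
bound \cite{chao}.

The next theorem shows that the smoothness requirement is sharp. For a concave
nondecreasing function $\gamma$ on $[0,\infty)$ with $\gamma(0)=0$, let
$\cQ^\gamma$ consist of all $f:[0,1]^d\to[1/2,2]$ such that
$|f(z)-f(z')|\le\gamma(|z-z'|)$.

\begin{theorem}\label{thm:mod}
Let $d\ge1$ and $B\ge2$. The abundance is root-$N$ estimable over
$\cC(\cQ^\gamma,B)$ if and only if, for some $s>0$, $\gamma(h)=O(h^s)$ as
$h\downarrow0$.
\end{theorem}

\subsection{Discrete-time experiments}\label{s:disc}

Let $\cD_K(s,B)$ be the class of models with $K$ occasions in which, for every
$t$, $\|q(t,\cdot)\|_{(s)}\le B$ and $Z(t)$ has a density bounded by $B$. The
joint law of $Z(1),\dots,Z(K)$ is otherwise arbitrary and may be singular.

The even powers $u_f^k$ are not available here, because each occasion supplies
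at most one capture. We use a different estimator. Let $L$ now be the smallest
integer with $2^{Ld}\ge n^2$. For each occasion, each $j=0,\dots,L$ and each
dyadic cube of side $2^{-j}$, take an $L^2$-orthonormal basis of the
polynomials of degree at most $\lfloor s\rfloor$ on that cube. Multiply it by
$(j+1)^{-1}2^{-jd/4}$, and extend it by zero to all other marks. Stack these
functions into a vector $\phi$. For the $i$th record, put
\[
a_i=\sum_l\phi(W_l),\qquad M_i=\sum_{l\ne l'}\phi(W_l)\phi(W_{l'})^\T .
\]
With $\iota=\sqrt{-1}$ and $b_0=0$, define
\begin{equation}\label{eq:rec}
b_i=b_{i-1}+\iota n^{-1/2}(a_i-M_ib_{i-1}),\qquad
\widetilde N=\frac{K-1}{K}\,\mathrm{Re}\sum_{i=1}^na_i^\T b_{i-1},
\end{equation}
with $\widetilde N=0$ if $n=0$. This is a one-pass stochastic approximation to
\eqref{eq:idd}, and we study it through second moments, as in \cite{bach}. The
step is imaginary because the mean of $M_i$ is symmetric but may be
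indefinite.

\begin{theorem}\label{thm:disc}
Fix $K\ge2$, $d\ge1$, $s>0$ and $B\ge3$. The constants $C,c>0$ below depend
only on these quantities.
\begin{enumerate}
\item[(a)] If $s>d/4$, then $\E(\widetilde N-N)^2\le CN$ for every $N\ge1$ and
every model in $\cD_K(s,B)$.
\item[(b)] If $s<d/4$, then for all large $N_0$,
\[
\cR\{N_0;\cD_K(s,B)\}\ge c\,N_0^{\{1+(1-4s/d)^{K-1}\}/2}.
\]
\item[(c)] If $s=d/4$, then $N_0^{-1/2}\cR\{N_0;\cD_K(s,B)\}\to\infty$.
\end{enumerate}
Hence the abundance is root-$N$ estimable over $\cD_K(s,B)$ if and only if
$s>d/4$. Results (b) and (c) hold even if every capture is measured.
\end{theorem}

The lower bounds use random signs, as in \cite{robins}, but with a separate
resolution for each occasion. The covariate law carries a $K$-way interaction
that changes the number of individuals never caught. Each occasion is perturbed
on a scale fine enough to hide the traces that this interaction leaves jointly
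with all earlier occasions.

\subsection{Allowing for one-inflation}

Return to continuous time. Suppose that each individual, independently of
everything else and with probability $1-\omega$, avoids all captures after its
first. For a constant covariate this gives the one-inflated count distribution
used in \cite{godwin,source}.

Since $k\ge4$, the statistic $S$ ignores individuals caught once, and the first
step needs no change. For the second step, write
$\{1-(1-x)^k\}^2=\sum_{j=2}^{2k}c_jx^j$ and put
\[
T_1(f)=\sum_{j=2}^{2k}c_jV_j(f),\qquad
T_2(f)=\sum_{j=2}^{2k}c_jV_j(f)I(D>j).
\]
Here $D$ counts unmeasured captures too. Let $\bar T_1$ and $\bar T_2$ be the
averages of $T_1(\widehat q)$ and $T_2(\widehat q)$ over the unused records.
Define $\widehat N_e$ as $n$ times the point of $[1,(1-e^{-1/B})^{-1}]$ nearest
to $\bar T_1/\bar T_2$. If $n<4$ or $\bar T_2=0$, put $\widehat N_e=n$.

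\begin{theorem}\label{thm:infl}
Suppose that $\cQ$ satisfies Condition~E. There is a constant $C$, depending
only on $B$ and $\nu$, such that $\E(\widehat N_e-N)^2\le CN$ for every
$N\ge1$, every model in $\cC(\cQ,B)$ and every $\omega\in[1/B,1]$.
\end{theorem}

The range includes $\omega=1$, so one need not decide in advance whether
inflation is present.

\section{Conclusion and discussion}\label{s:con}

Under the capture models of Section~\ref{s:model}, abundance can be estimated
at the parametric rate without a model for the evolution of the covariate. The
smoothness that this requires depends on the design. Any positive H\"older
exponent suffices in continuous time, whereas every fixed number of discrete
occasions requires an exponent above $d/4$.

These results concern rates, and we report no numerical study. The constants
deteriorate as $\nu$ grows, and we claim neither efficiency nor a limiting
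distribution. The recursion \eqref{eq:rec} is easy to compute, but the
tournament searches exponentially large nets. It is open whether
Theorem~\ref{thm:cont} can be achieved in polynomial time. Below $d/4$, we have
not determined the exact discrete-time rate, and the proved excess over the
exponent $1/2$ is small when $K$ is large. Finally, our models assume that the
current covariate explains all heterogeneity in capture and that there is no
behavioural response other than one-inflation.

\appendix
\section*{Supplementary information}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

The letter $C$ denotes constants that depend only on the fixed quantities of
the theorem being proved.

\subsection{Proof of Theorem~\ref{thm:id}}

Let the two models have weights $q,q'$ and capture probabilities
$\alpha,\alpha'$. In continuous time, \eqref{eq:idc} and the symmetry of $V_2$
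give
\[
1/\alpha'=\E_+V_1(q')=\E_+V_2(q',q)=\E_+V_1(q)=1/\alpha .
\]
In discrete time, use \eqref{eq:idd} in the same way. \qed

\subsection{Proof of Theorem~\ref{thm:cont}}

We have $1/B\le1/q\le\lambda\le B$. Hence $\alpha\ge1-e^{-1/B}$, each moment of
$D$ under $P_+$ is bounded, and
\begin{equation}\label{eq:u}
|u_f|=|\mu(f-q)|\le B\|f-q\|_\infty .
\end{equation}
We condition on $n\ge4$ and write $\|\cdot\|$ for the conditional $L^2$ norm of
a random variable.

We use a standard maximal inequality. If $M$ functions of a record are bounded
in absolute value by $F$, then the largest deviation of their averages over $m$
independent records from their means has $L^2$ norm at most
\begin{equation}\label{eq:max}
C\{\log(2M)\,\E_+F^2/m\}^{1/2}.
\end{equation}
This follows by symmetrization and the maximal inequality for sub-Gaussian
variables \cite[Lemmas~2.3.1, 2.2.7 and 2.2.2]{vdvw}.

\begin{lemma}\label{lem:win}
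Let $\widehat f$ be the winner of $\cF$, and let
$\xi=\max_{f,g\in\cF}|\bar S(f,g)-\E_+S(f,g)|$. Then
$\ell(\widehat f)\le4\kappa\ell(f^*)+4\xi$ for every $f^*\in\cF$.
\end{lemma}

\begin{proof}
Put $\sigma(f,g)=\alpha\E_+S(f,g)$. By \eqref{eq:Sprop} and \eqref{eq:poly},
$\sigma(f,g)\ge\ell(f)/2-\kappa\ell(g)$. Since $k$ is even, $\ell\ge0$ and
$\sigma(f,g)=-\sigma(g,f)$. So also $\sigma(f,g)\le\kappa\ell(f)$. By the
definition of the winner,
\begin{align*}
\ell(\widehat f)/2-\kappa\ell(f^*)\le\sigma(\widehat f,f^*)
&\le\alpha\max_g\bar S(\widehat f,g)+\alpha\xi\\
&\le\alpha\max_g\bar S(f^*,g)+\alpha\xi
\le\kappa\ell(f^*)+2\alpha\xi .
\end{align*}
The claim follows because $\alpha\le1$.
\end{proof}

\begin{lemma}\label{lem:tour}
$\|\ell(\widehat q)\|\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Let $g_L$ be a leaf within $\epsilon_L$ of $q$, and let $g_j$ be its ancestor
of level $j$. These nodes are not random. Let $\widehat f_j$ be the function
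held by $g_j$, so that $\widehat f_L=g_L$ and $\widehat f_0=\widehat q$.

Fix $j<L$ and condition on batches $j+1,\dots,L-1$. The candidates at $g_j$ are
then fixed, and batch $j$ is independent of them. There are at most
$\exp\{B\rho^{-(j+1)\nu}\}$ candidates. Each is a leaf descending from $g_j$,
so it lies within $\sum_{l\ge j}\epsilon_l\le2\epsilon_j$ of $g_j$. Let $\xi_j$
be the deviation in Lemma~\ref{lem:win} at this node. By \eqref{eq:Sprop},
\eqref{eq:max} and $n_j\ge2^{-j-3}n$,
\[
\|\xi_j\|\le C\rho^{j(k-1)}\rho^{-j\nu/2}2^{j/2}n^{-1/2}
\le C(2\rho)^jn^{-1/2},
\]
where we used $k-1-\nu/2\ge1$.

The function $\widehat f_{j+1}$ is one of the candidates at $g_j$, so
$\ell(\widehat f_j)\le4\kappa\ell(\widehat f_{j+1})+4\xi_j$. Iterating, and
using \eqref{eq:u} at the leaf, we obtain
\[
\|\ell(\widehat q)\|\le(4\kappa)^L(B\epsilon_L)^k
+Cn^{-1/2}\sum_{j\ge0}(8\kappa\rho)^j .
\]
As $\rho=1/(16\kappa)$, the first term is at most $C4^{-L}\le Cn^{-2}$ and the
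series equals $2$.
\end{proof}

Given $n$ and $\widehat q$, the estimator $\widehat N$ has mean
$n\{1-\ell(\widehat q)\}/\alpha$. This is at most $n/\alpha$ whether or not
$q\in\cQ$, and the same bound holds when $n<4$. Result (b) follows.

Since $|T(f)|\le CD^k$ on $\cQ$ and at least $n/2$ records are averaged, the
conditional variance of $\widehat N$ is at most $Cn$. Lemma~\ref{lem:tour} now
gives
\begin{equation}\label{eq:cond}
\E\{(\widehat N-n/\alpha)^2\mid n\}\le Cn,
\end{equation}
which is trivial for $n<4$. Finally, $n\le N$ and
$\E(n/\alpha-N)^2\le N/\alpha$. This proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:mod}}

Both lower bounds in this article use the following two facts.
\begin{description}
\item[(F1)] Suppose that two mixtures of models, with abundances differing by
$A$, give data laws within total variation distance $1/2$. Then any estimator
errs by at least $A/2$ with probability at least $1/4$ under one of them. Its
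maximal root-mean-square error is therefore at least $A/4$.
\item[(F2)] If $|A|=o(N)$ and $\alpha$ stays in a compact subset of $(0,1)$,
then the total variation distance between $\Bi(N,\alpha)$ and
$\Bi\{N+A,N\alpha/(N+A)\}$ tends to zero. This follows from the local limit
theorem, since the means agree and the ratio of the variances tends to one.
\end{description}

If $\gamma(h)=O(h^s)$, then $\cQ^\gamma$ lies in a H\"older ball, and
Theorem~\ref{thm:cont} applies after enlarging $B$. Suppose that there is no
such $s$. We match moments of Poisson mixtures, as in \cite{wu}.

Fix $R\ge1$, choose an integer $m$ with $32R^2/m!\le1/100$, and put
$s=d/(8m)$. There is a sequence $h\to0$ along which $\gamma(h)\ge h^s$. All
limits below are along this sequence. Choose $J\asymp h^{-d}$ congruent cubes
in $[0,1]^d$ at mutual distance at least $h$. Put
\[
\epsilon=h^s,\qquad N=\lfloor J^{1/3}\rfloor,\qquad A=\lceil RN^{1/2}\rceil .
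\]
Let $Z$ be constant in time and uniform on the union of the cubes, and let
$\pi\equiv1$. Assign to each cube a value of $\lambda$ in $[1,1+\epsilon]$. On
the union, $q=1/\lambda$ has modulus of continuity $\gamma$. Since $\gamma$ is
subadditive, the formula $\inf_{z'}\{q(z')+\gamma(|z-z'|)\}$, truncated above
at $1$, extends $q$ to an element of $\cQ^\gamma$. Every assignment thus gives
a model in $\cC(\cQ^\gamma,B)$.

Let $G$ be uniform on the nodes $1+\epsilon l/m$, $l=0,\dots,m$. Lagrange
interpolation gives a signed measure $H$ on these nodes with
$\int P\,dH=P(0)$ for all polynomials $P$ of degree at most $m$. Its total
variation is at most $C_m\epsilon^{-m}=O(N^{3/8})$. Hence
$G'=(NG+AH)/(N+A)$ is eventually a probability measure. In the first mixture,
the abundance is $N$ and the values of $\lambda$ on the cubes are drawn
independently from $G$. In the second, the abundance is $N+A$ and they are
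drawn from $G'$.

Two individuals share a cube with probability $O(N^2/J)=o(1)$. Up to $o(1)$ in
total variation, the capture counts are therefore independent draws from the
mixed Poisson law $f_G$ or $f_{G'}$, and the conditional law of the covariates
and capture times given the counts is the same in both mixtures.

Let $f_x$ be the Poisson law with mean $x$, and put
$f^\circ=(Nf_G+Af_0)/(N+A)$. Since $f_G\ge e^{-\epsilon}f_1$, eventually
$f^\circ\ge f_1/2$. The identity
$\sum_lf_x(l)f_y(l)/f_1(l)=e^{(x-1)(y-1)}$ gives
\[
\chi^2(f_{G'},f^\circ)\le\frac{2A^2}{(N+A)^2}
\sum_{j>m}\frac1{j!}\Bigl\{\int(x-1)^j\,dH(x)-(-1)^j\Bigr\}^2
\le\frac{8A^2}{(N+A)^2\,m!}.
\]
The last step holds because each integral is eventually at most
$C_m\epsilon\le1$ in absolute value. Thus
$(N+A)\chi^2(f_{G'},f^\circ)\le1/100$, and samples of size $N+A$ from $f_{G'}$
and $f^\circ$ are within total variation distance $1/10$.

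Now compare $N+A$ draws from $f^\circ$ with $N$ draws from $f_G$. Given their
number, the nonzero counts have the same law, and (F2) applies to that number.
By (F1), $\cR\{N;\cC(\cQ^\gamma,B)\}\ge RN^{1/2}/4$ for infinitely many $N$.
Since $R$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:disc}(a)}

Condition on $n\ge1$. Here $\|\cdot\|_2$ is the $L^2$ norm on
$\{1,\dots,K\}\times[0,1]^d$, $\|\cdot\|_F$ is the Frobenius norm, and a
superscript $*$ is the conjugate transpose. We have $D\le K$ and
$\alpha\ge1/B$, and the marks have bounded densities. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:cs}
\E_+V_1(|f|)\le C\|f\|_2,\qquad \E_+V_2(|f|,|g|)\le C\|f\|_2\|g\|_2 .
\end{equation}

\emph{Step 1: the basis.} Let $\Pi_j$ denote the projection onto the piecewise
polynomials of level $j$, and also its kernel. Then
\[
\Psi(w,w'):=\phi(w)^\T\phi(w')=\sum_{j=0}^L(j+1)^{-2}2^{-jd/2}\Pi_j(w,w').
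\]
Since $\|\Pi_j(w,\cdot)\|_2^2=\Pi_j(w,w)\le C2^{jd}$, we have
$\sup_w\|\Psi(w,\cdot)\|_2\le C$. For real $g$,
\[
\Bigl\|\int g\phi\phi^\T\Bigr\|_F^2=\iint g(w)g(w')\Psi(w,w')^2
\le\iint g(w)^2\Psi(w,w')^2\le C\|g\|_2^2 .
\]
By duality, every Hermitian matrix $H$ satisfies
\begin{equation}\label{eq:frob}
\|\phi^\T H\phi\|_2\le C\|H\|_F .
\end{equation}
In particular, $\|x^\T\phi\|_2\le C|x|$ for real vectors $x$. Put $a=\E_+a_i$
and $M=\E_+M_i$. By \eqref{eq:cs}, the real symmetric matrix $M$ has operator
norm at most $C$.

Let $\tilde q=q/(K-1)$. Whitney's inequality for local polynomial approximation
gives $\|\tilde q-\Pi_j\tilde q\|_2\le C2^{-js}$. Expand
$(\Pi_j-\Pi_{j-1})\tilde q$, with $\Pi_{-1}=0$, in the basis of level $j$. This
yields $\tilde q=\beta^\T\phi+r$, where, because $s>d/4$,
\[
|\beta|^2\le C\sum_j(j+1)^22^{jd/2-2js}\le C,\qquad
\|r\|_2\le C2^{-Ls}\le Cn^{-1/2}.
\]
By \eqref{eq:idd}, the vector $e=a-M\beta$ satisfies
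$x^\T e=\E_+V_2(x^\T\phi,r)$. Therefore
\begin{equation}\label{eq:approx}
|e|\le Cn^{-1/2},\qquad
\Bigl|\beta^\T a-\frac K{(K-1)\alpha}\Bigr|\le Cn^{-1/2}.
\end{equation}

\emph{Step 2: second moments.} The vectors $\zeta_i=a_i-a-(M_i-M)b_{i-1}$ are
martingale differences. Put $\Gamma_i=\E b_ib_i^*$ and
$\Sigma_i=\E\zeta_i\zeta_i^*$. Let $H$ be positive semidefinite, and write
$h=\phi^\T H\phi$ and $v=\phi^\T\Gamma_{i-1}\phi$. Decompose $H$ and
$\Gamma_{i-1}$ into rank-one terms, and apply the Cauchy--Schwarz inequality to
the sums over captures. This gives
\[
a_i^\T Ha_i\le KV_1(h),\qquad
\tr(HM_i\Gamma_{i-1}M_i)\le K^2V_2(h,v).
\]
Record $i$ is independent of $b_{i-1}$, so \eqref{eq:cs} and \eqref{eq:frob}
imply
\[
\tr(H\Sigma_i)\le2\E a_i^\T Ha_i+2\E\tr(HM_i\Gamma_{i-1}M_i)
\le C\|H\|_F(1+\|\Gamma_{i-1}\|_F).
\]
Taking $H=\Sigma_i$ shows that $\|\Sigma_i\|_F\le C(1+\|\Gamma_{i-1}\|_F)$.

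With $U=I-\iota n^{-1/2}M$, the recursion \eqref{eq:rec} reads
\[
b_i-\beta=U(b_{i-1}-\beta)+\iota n^{-1/2}(e+\zeta_i).
\]
Since $U^*U=I+M^2/n$, the powers $U^l$ with $l\le n$ have operator norm at most
$C$. Hence $|\E b_i|\le C(|\beta|+n^{1/2}|e|)\le C$, and
\[
\Gamma_i=(\E b_i)(\E b_i)^*+n^{-1}\sum_{l=1}^iU^{i-l}\Sigma_l(U^{i-l})^* .
\]
It follows that $\|\Gamma_i\|_F\le C+Cn^{-1}\sum_{l<i}\|\Gamma_l\|_F$.
Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|\Gamma_i\|_F+\|\Sigma_i\|_F\le C\qquad(1\le i\le n).
\end{equation}

\emph{Step 3: the error.} Summing \eqref{eq:rec} gives
$\sum_iMb_{i-1}=na+\sum_i\zeta_i+\iota n^{1/2}b_n$. As $a=M\beta+e$,
\[
\sum_ia_i^\T b_{i-1}-n\beta^\T a=
\sum_i(a_i-a)^\T b_{i-1}+\sum_i\beta^\T\zeta_i
+\sum_ie^\T b_{i-1}+\iota n^{1/2}\beta^\T b_n .
\]
The first two sums on the right are martingales. Their increments have second
moments at most $\E a_i^\T\Gamma_{i-1}a_i\le C$ and
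$\beta^\T\Sigma_i\beta\le C$. For the other two terms, \eqref{eq:gron} gives
$\E|x^\T b_i|^2\le C|x|^2$ for every fixed real $x$. Each of the four terms
therefore has second moment at most $Cn$. With \eqref{eq:approx}, this proves
\eqref{eq:cond} for $\widetilde N$, and we conclude as before. \qed

\subsection{Proof of Theorem~\ref{thm:disc}(b) and (c)}

Take $\pi_t\equiv1$ and $N=\lfloor3N_0/2\rfloor$. Let $A=o(N)$ be a positive
integer to be chosen, and put $\eta=A/N$.

\emph{Step 1: random perturbations.} We use sufficiently smooth, compactly
supported orthonormal wavelets \cite[Chapter~4]{gine}. At each level $j\ge j_0$
there are $J_j\asymp2^{jd}$ wavelets $\psi_{jl}$ supported in $[0,1]^d$, each
with integral zero. For arbitrary signs $\sigma_{jl}$, the functions
$w_j=J_j^{-1/2}\sum_l\sigma_{jl}\psi_{jl}$ are orthonormal and uniformly
bounded. They also satisfy $\|\sum_{j\in\cJ}2^{-js}w_j\|_{(s)}\le C$ for every
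finite set $\cJ$ of levels. Define
\[
u=c_0\sum_{j\in\cJ}2^{-js}w_j,\qquad
g=\frac1{c_0|\cJ|}\sum_{j\in\cJ}2^{js}w_j,
\]
with the constant $c_0$ small enough that $\|u\|_{(s)}\le1/2$. Then
\begin{equation}\label{eq:ug}
\int u=\int g=0,\qquad\int ug=1,\qquad
1\le\|g\|_\infty\le G:=C2^{s\max\cJ}.
\end{equation}
Let the signs be independent and uniform, and let $g'$ be an independent copy
of $g$. Then $X=\int gg'$ is a weighted sum of independent signs, so that
\begin{equation}\label{eq:subg}
\E e^{bX}\le e^{b^2\tau^2/2}\quad(b\in\mathbb R),\qquad
\tau^2:=C|\cJ|^{-4}\sum_{j\in\cJ}2^{j(4s-d)} .
\end{equation}

For occasion $1$, fix a nonrandom pair $(u_1,g_1)$ with $\cJ=\{j_0\}$. For
$t=2,\dots,K$, draw independent pairs $(u_t,g_t)$ with level sets $\cJ_t$ and
corresponding bounds $G_t,\tau_t$. We shall arrange that
\begin{equation}\label{eq:need}
\eta\prod_{t=2}^KG_t\le c_1,\qquad
N\eta^2\tau_t\prod_{2\le l<t}G_l^2\le c_1\quad(t=2,\dots,K),
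\end{equation}
for a sufficiently small constant $c_1$.

\emph{Step 2: two families of models.} Put $u_1^\pm=\pm u_1$, and
$u_t^\pm=u_t$ for $t\ge2$. Model $\pm$ has abundance $N\pm A$, capture
probabilities $p_t=1/\{2(1+u_t^\pm)\}$, and covariate density
\[
\frac1{N\pm A}\prod_{t=1}^K\{1+u_t^\pm(z_t)\}
\Bigl\{N+A\prod_{t=1}^Kg_t(z_t)\Bigr\}.
\]
This integrates to one by \eqref{eq:ug}. By \eqref{eq:need}, the last factor
lies in $[N/2,3N/2]$. So the density is positive, and its marginals are at most
$3$ for large $N$. Also $p_t\in[1/3,1]$ and $\|1/p_t\|_{(s)}\le3$. All these
models therefore belong to $\cD_K(s,B)$.

The outcome of one occasion is a covariate value or $\varnothing$, meaning no
capture. Let $P_0$ put mass $1/2$ on $\varnothing$ and spread the rest
uniformly on the cube. Capture with probability $p_t$ maps the density
$1+u_t^\pm$ to $P_0$. By \eqref{eq:ug}, it maps the signed density
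$(1+u_t^\pm)g_t$ to $\bar g_t\,dP_0$, where
\[
\bar g_t=g_t\ \text{on the cube},\qquad
\bar g_1(\varnothing)=\pm2,\qquad\bar g_t(\varnothing)=2\quad(t\ge2).
\]
A record thus has density $(N+A\Phi^\pm)/(N\pm A)$ with respect to
$P_0^{\otimes K}$, where $\Phi^\pm=\prod_t\bar g_t$.

The integral of $\Phi^\pm$ over any nonempty capture history is zero. Put
$\alpha_0=1-2^{-K}$. Whatever the signs,
\begin{equation}\label{eq:nlaw}
n\sim\Bi\{N\pm A,\ N\alpha_0/(N\pm A)\},
\end{equation}
and a nonempty record has density $1+\eta\Phi^\pm$ with respect to $P_{0+}$,
the law $P_0^{\otimes K}$ conditioned on a capture.

\emph{Step 3: the two mixtures are close.} Let $\mathcal E$ be the event of
capture on occasion $1$ only. On $\mathcal E$, we have $\Phi^\pm=2^{K-1}g_1$ in
all our models. Let $P_*$ have density $1+\eta2^{K-1}g_1I_{\mathcal E}$ with
respect to $P_{0+}$. The likelihood ratio of a nonempty record with respect to
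$P_*$ is $Y=1+\eta\Phi^\pm I_{\mathcal E^c}$.

Fix one of the two families. Let $Y'$ correspond to an independent draw of the
signs, and put $X_t=\int g_tg_t'$. Summing over the histories with a capture
after occasion $1$, and then telescoping, gives
\begin{align*}
\int YY'\,dP_*-1
&=\frac{\eta^2}{\alpha_0}\Bigl(2+\frac12\int g_1^2\Bigr)
\Bigl\{\prod_{t=2}^K(2+X_t/2)-2^{K-1}\Bigr\}\\
&=\frac{\eta^2}{\alpha_0}\Bigl(2+\frac12\int g_1^2\Bigr)
\sum_{t=2}^K2^{K-t-1}X_t\prod_{2\le l<t}(2+X_l/2).
\end{align*}
For $n\le2N$, let $\chi_n^2$ be the chi-square divergence of the mixture law of
$n$ records from $P_*^{\otimes n}$. Since $0\le x\le e^{x-1}$ for $x\ge0$,
\[
1+\chi_n^2=\E\Bigl(\int YY'\,dP_*\Bigr)^n
\le\E\exp\Bigl(\sum_{t=2}^Kb_tX_t\Bigr).
\]
Here $b_t$ depends only on $X_2,\dots,X_{t-1}$, and
$|b_t|\le CN\eta^2\prod_{2\le l<t}G_l^2$. Integrate out $X_K,\dots,X_2$ in this
order, each time using \eqref{eq:subg} and the nonrandom bound on $b_t$. By
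\eqref{eq:need}, $1+\chi_n^2\le\exp(Cc_1^2)$.

For small $c_1$, each mixture is therefore within total variation distance
$1/8$ of $P_*^{\otimes n}$, for every $n\le2N$. By \eqref{eq:nlaw} and (F2), the
two laws of the full data are within distance $1/4+o(1)$. Now (F1) gives
\[
\cR\{N_0;\cD_K(s,B)\}\ge A/2\qquad\text{for all large }N_0 .
\]

\emph{Step 4: choice of the levels.} Suppose that $s<d/4$, and put
$\theta=1-4s/d$. Take $\cJ_t=\{j_t\}$ with $2^{j_td}\asymp N^{2\theta^{K-t}}$.
Then
\[
G_t\asymp N^{\theta^{K-t}(1-\theta)/2},\qquad
\prod_{l=2}^tG_l\asymp N^{(\theta^{K-t}-\theta^{K-1})/2},\qquad
\tau_t\asymp N^{-\theta^{K-t+1}}.
\]
With $A=\lfloor cN^{(1+\theta^{K-1})/2}\rfloor$, the two quantities in
\eqref{eq:need} are at most $Cc$ and $Cc^2$. A small $c$ proves (b).

Suppose that $s=d/4$. Then $\tau_t\le C|\cJ_t|^{-3/2}$. Fix $R\ge1$ and put
$A=\lfloor RN^{1/2}\rfloor$, so that $N\eta^2\le R^2$. Choose
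$\cJ_2,\dots,\cJ_K$ in turn, each large enough for the second condition in
\eqref{eq:need}. These sets do not depend on $N$, so the first condition holds
for large $N$. Since $R$ is arbitrary, (c) follows. \qed

\subsection{Proof of Theorem~\ref{thm:infl}}

One-inflation leaves $\alpha$ unchanged and does not increase $D$. It
multiplies by $\omega$ the mean of any statistic that vanishes when $D\le1$, as
$S$, $T_1$ and $T_2$ do. The proof of Lemma~\ref{lem:win} applies with
$\alpha/\omega\le B$ in place of $\alpha$, and gives
$\ell(\widehat f)\le4\kappa\ell(f^*)+4B\xi$. Hence Lemma~\ref{lem:tour} still
holds.

Let $\Lambda=\int_0^1\lambda\{Z(t)\}\,dt$, so that
$\alpha=\E(1-e^{-\Lambda})$. Without inflation,
$\E\{V_j(f)I(D=j)\mid Z\}=e^{-\Lambda}\mu(f)^j$. Together with
\eqref{eq:moment}, this gives, under inflation,
\[
\E_+T_1(f)=\frac\omega\alpha\E(1-u_f^k)^2,\qquad
\E_+T_2(f)=\frac\omega\alpha\E\{(1-e^{-\Lambda})(1-u_f^k)^2\}.
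\]
Since $u_f$ is bounded, these differ from $\omega/\alpha$ and $\omega$ by at
most $C\ell(f)$. Both statistics have bounded variances. Given $n\ge4$,
Lemma~\ref{lem:tour} therefore yields
\[
\|\bar T_1-\omega/\alpha\|+\|\bar T_2-\omega\|\le Cn^{-1/2}.
\]
The truncation interval contains $1/\alpha$, and $\omega\ge1/B$. Considering
the cases $|\bar T_2-\omega|\le\omega/2$ and $|\bar T_2-\omega|>\omega/2$
separately, we find
\[
|\widehat N_e/n-1/\alpha|\le
C\bigl(|\bar T_1-\omega/\alpha|+|\bar T_2-\omega|\bigr).
\]
This proves \eqref{eq:cond} for $\widehat N_e$, and the theorem follows. \qed

\end{document}
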